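\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Stochastic Network Speed Scaling with Arbitrary Convex Power Functions:\\ A Polylogarithmic Competitive Ratio at Every Load}
\author{Claude}
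\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study routing, scheduling and speed scaling in a network of servers. Arrivals are Poisson, each visit to a server brings independent exponential work of mean one, and the objective is flow time plus energy. The known competitive ratios deteriorate as the power functions become steep. For servers with a speed limit, where the problem is the classical one of minimizing the mean response time of a queueing network, they can be as large as the reciprocal of the spare capacity.

We give an online policy which is $O(\log^{10}U)$-competitive for all convex power functions and all networks with explicitly listed routes, and which is computable in time polynomial in $U$. The parameter $U$ bounds the size of the network, the spread of the arrival rates, and the power needed to provide spare capacity $1/U$. The guarantee has no additive term and involves no heavy-traffic limit. In particular, it covers networks with long routes and many rare flows, in which a good policy keeps almost all buffers empty. It holds against policies which know all future arrivals, and against these a factor $\Omega(\log U)$ is unavoidable. The main idea is to give each job a timetable, and to cancel the fluctuation caused by any one job by slightly distorting the timetables of many others.
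\end{abstract}

\section{Introduction}

A server which runs at speed $s$ draws power $P(s)$, for a convex function $P$. Higher speeds shorten the waiting of the jobs but waste energy, and the usual way to balance the two is to minimize flow time plus energy~\cite{AF07}. On one server, the shape of $P$ hardly matters for this problem. Bansal, Chan, and Pruhs~\cite{BCP09} obtained a constant competitive ratio for arbitrary power functions, and the constant was later lowered to $2$~\cite{ALW10}.

In \emph{network} speed scaling, introduced by Vaze and Nair~\cite{VN19,VN20}, a job must visit a sequence of servers, chosen from a set of allowed routes. For Poisson arrivals, exponential work and $P(s)=\gamma s^\alpha$, Khanna~\cite{Kha26} recently proved a competitive ratio of at most $\max\{e,\alpha-1\}$ on every network. His policy routes the jobs independently at random and gives each server a fixed speed. He leaves open whether the ratio in his analysis is finite for general power functions.

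Steep power functions change the nature of the problem. In the extreme case of a \emph{speed limit}, $P$ is zero up to some speed and infinite beyond it, and we are minimizing the mean response time of a multiclass queueing network. If every server has a fraction $\varepsilon$ of its capacity to spare, independent routing is $O(1/\varepsilon)$-competitive, and it can be that bad. For example, take $m$ identical parallel servers and $\varepsilon=1/m$. Independent routing keeps at least $m(m-1)$ jobs in the system on average, whereas a common queue keeps at most $2m$. A good policy must therefore let servers compensate for each other's fluctuations, and how far this is possible depends on the entire network. This leads to the following question.
\begin{center}
\emph{Can every network be controlled near-optimally, for all power functions and at all loads?}
\end{center}
We show that it can, up to a polylogarithmic factor.

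\subsection{Our Results}

We work in the stochastic model of~\cite{VN20,Kha26}, which is defined in Section~\ref{sec:model}. Jobs belong to flows with Poisson arrivals, every flow has an explicit list of routes, and every visit brings independent exponential work of mean one. Let $n$ be the number of flows, plus the number of servers, plus the total length of the routes. Choose the unit of time so that the total arrival rate is $1$. An instance is \emph{$U$-bounded} if $n\le U$, all arrival rates are at least $1/U$, and for some static routing all servers can exceed their loads by $1/U$ at a total power of at most $U$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every $U$-bounded instance with convex power functions, there is an online policy whose expected cost is $O(\log^{10}U)$ times the optimum. The optimum may know all arrival times in advance, but not the works. The policy can be computed and run in time polynomial in $U$.
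\end{theorem}

We single out two special cases (Corollary~\ref{cor:cases}). Let $\Phi$ be the ratio of the total arrival rate to the smallest arrival rate or server speed, where the speed of a server is the largest one it can reach with unit power.
\begin{enumerate}
\item Suppose that the servers have speed limits, and that some routing leaves a fraction $\varepsilon$ of every server unused. Then the mean response time is within a factor $O(\log^{10}(n\Phi/\varepsilon))$ of the best possible.
\item For $P_v(s)=\gamma_vs^\alpha$, the ratio is $O(\log^{10}(n\alpha\Phi))$. The dependence on $\alpha$ is exponentially better than in~\cite{Kha26}, at the price of a polylogarithmic dependence on the network. For a fixed $\alpha$, the bound of~\cite{Kha26} remains the better one.
\end{enumerate}

We have not tried to optimize the exponent. Some logarithmic loss is necessary against this benchmark, which is also covered by the theorem of~\cite{Kha26}.

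\begin{proposition}[Informal version of Proposition~\ref{prop:lower}]
There are $U$-bounded instances with identical speed-limited servers, for arbitrarily large $U$, on which every online policy pays $\Omega(\log U)$ times as much as a policy which knows the arrival times.
\end{proposition}

\subsection{Related Work}

\paragraph{Network speed scaling.} The closest work is~\cite{Kha26}, which builds on~\cite{VN19,VN20}. These papers bound the optimum by a sum of contributions of single servers, and evaluate their policies by Kelly's theorem~\cite{Kel79}. Such bounds do not capture the queueing caused by a lack of spare capacity. We use one of them, the cost of processing the work in isolation, to pay for lightly loaded servers and to count the heavily loaded ones.

\paragraph{Control of queueing networks.} Exact optimization is intractable for closed networks~\cite{PT99}. The linear programs of~\cite{BPT94,KK94} give lower bounds on the optimal cost, but come with no general approximation guarantee. Much of the remaining theory follows Harrison~\cite{Har88} in fixing the network and letting the load tend to one; see~\cite{KL93} for networks with routing. In this limit, optimal costs converge to the value of a Brownian control problem under suitable assumptions~\cite{BG12}. Explicit optimal policies are known mainly when there is a single pooled bottleneck~\cite{Sto04,DL08,XSRG26}, and the general case is approached numerically~\cite{AHS23,AGHS26}. We know of no published polylogarithmic guarantee which holds for all networks at all loads.

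\paragraph{Techniques.} Replacing a policy by a linear function of the noise is the idea of affine decision rules~\cite{BGGN04}. Our bound on the resulting loss is a variant of the level-one inequality~\cite{Tal96}. Lemma~\ref{lem:outliers} is a version of the outlier removal of Dunagan and Vempala~\cite{DV04}. Correcting a schedule at finer and finer time scales goes back to Leighton, Maggs, and Rao~\cite{LMR94}, who can afford to lose a constant fraction of the capacity. Proposition~\ref{prop:lower} adapts the admission control example, and the offline rule, of Spencer, Sudan, and Xu~\cite{SSX14} to a benchmark which does not know the service times.

\subsection{Proof Overview}

Observe any policy during a window of length $T$. The numbers of arrivals and of potential service completions deviate from their means. The policy absorbs the deviations by storing jobs, rerouting them, or idling. Projecting its reaction onto linear functions of the deviations preserves the conservation laws, and increases expected absolute values by only a logarithmic factor. This gives a convex relaxation, with one linear response for each time scale (Section~\ref{sec:relax}).

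The difficulty is that such a response asks for fractional, possibly negative, numbers of jobs at each stage of each route. One could implement it by keeping a stock of jobs at every stage. That costs at least one job per stage, and the number of stages can exceed the optimal cost by a polynomial factor. Most of the paper is about avoiding this stock.

We give each route a \emph{timetable}, which prescribes when each visit takes place relative to the arrival of the job. A stretch of a timetable has a work vector in $\R^m$, where $m$ is the number of heavily loaded servers, and $m=O(\OPT)$. Few vectors in $\R^m$ can be outliers with respect to the covariance of all of them. After slowing the timetables down at the outliers, the work of any stretch can be offset by tiny shifts of all the other stretches, on average over the arrivals (Section~\ref{sec:timetable}).

\paragraph{Why no stock is needed.} Shifts act on the jobs which happen to be present, and not on their average, so they leave an error. However, shifts of size $T$ leave an error made of stretches of length $T$, and such an error can be offset by shifts of size less than $T/3$. We therefore split the traffic into logarithmically many independent \emph{pools}, each of which cancels the error of the previous one (Section~\ref{sec:alg}). The last error consists of polylogarithmically many visits per server, and these simply wait in a queue.

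\section{Preliminaries}

\paragraph{Notation.} A route is a nonempty sequence $p=(p_1,\ldots,p_{|p|})$ of servers, in which repetitions are allowed. We write $a_+=\max\{a,0\}$, and $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$ for a positive definite matrix $\Sigma$. The dual of this norm is $\|\cdot\|_{\Sigma^{-1}}$. For a process $N$, we write $N(s,t]=N(t)-N(s)$.

\paragraph{Servers.} Every server $v\in V$ has a power function $P_v:[0,\infty)\to[0,\infty]$ which is convex, nondecreasing, lower semicontinuous and not identically zero, with $P_v(0)=0$. Let $b_v=\max\{s:P_v(s)\le1\}$; it will be positive in all our instances. By convexity,
\begin{equation}\label{eq:b}
s\le b_v\big(\ind\{s>0\}+P_v(s)\big)\qquad\text{for all }s\ge0 .
\end{equation}

\begin{fact}[Point processes~\cite{Bre81,vdG95}]\label{fact:pp}
Consider finitely many counting processes $N_w$ without common jumps, whose predictable intensities are at most constants $\nu_w$. Let $M_w$ be the compensated processes.
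\begin{itemize}
\item[(a)] If the intensities equal $\nu_w$, then the $N_w$ are independent Poisson processes, and they are independent of the information available at time $0$.
\item[(b)] Let $f_w$ be deterministic functions with $|f_w|\le b$ and $\sum_w\nu_w\int f_w^2\le S$. Then, for every $u>0$, $\big|\sum_w\int f_w\,dM_w\big|\le\sqrt{2Su}+bu$ with probability at least $1-2e^{-u}$.
\end{itemize}
\end{fact}

\begin{fact}[Queues~\cite{Asm03,Kel79}]\label{fact:queue}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that a queue starts empty, receives $a(s,t]$ items in $(s,t]$, and loses one item, if it has any, at each point of a process $\Pi$. Its length at time $t$ is $\sup_{s\le t}(a(s,t]-\Pi(s,t])$.
\item[(b)] (Kingman) A random walk or L\'evy process with drift $-d<0$ and variance $S$ per unit of time has expected supremum at most $S/(2d)$.
\item[(c)] (Kelly) In the model below, suppose that the jobs are routed independently, and that each server $v$ works first-come-first-served (FCFS) at a fixed speed $s_v$ exceeding its load $\rho_v$. Then $v$ holds $\rho_v/(s_v-\rho_v)$ jobs on average, and is busy a fraction $\rho_v/s_v$ of the time.
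\end{itemize}
\end{fact}

\section{Network Speed Scaling with Arbitrary Power Functions}

\subsection{Model}\label{sec:model}

There are $D$ flows. The jobs of flow $i$ arrive as an independent Poisson process of rate $\lambda_i$, and each of them must follow one route from a finite set $\cP_i$. Routes of different flows are regarded as distinct. The works of all visits are independent exponential variables of mean one. We put $n=D+|V|+\sum_p|p|$.

A \emph{policy} chooses the routes, not necessarily on arrival. It may hold and preempt jobs, and may divide the speed of a server among them. Let $s_v(t)$ be the total speed which $v$ gives to jobs. A policy may know the arrival times, but it does not know the works. Formally, there is a filtration in which the arrivals are known at time $0$, and in which the completions at the servers have predictable intensities $s_v(t)$ and no common jumps. A policy is \emph{online} if its decisions do not depend on future arrivals.

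The network starts empty, and $N(t)$ is the number of jobs in it at time $t$. The cost of a policy is
\[
J(\pi)=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\Big(N(u)+\sum_vP_v(s_v(u))\Big)du ,
\]
and $\OPT$ is the infimum of $J$ over all policies, online or not. We use expected costs, as in~\cite{VN20}, while~\cite{Kha26} uses almost sure averages. A change of the unit of time rescales the arrival rates and the speeds, and leaves $J$ unchanged. We may thus assume $\sum_i\lambda_i=1$.

A \emph{routing} is a vector $x\ge0$ with $\sum_{p\in\cP_i}x_p=\lambda_i$ for all $i$. Its \emph{load} at $v$ is $\rho_v(x)=\sum_{(p,k):\,p_k=v}x_p$. Note that $\sum_v\rho_v(x)\le n$.

\begin{definition}\label{def:bounded}
An instance is \emph{$U$-bounded} if $n\le U$, $\lambda_i\ge1/U$ for all $i$, and some routing $x^\circ$ satisfies $\sum_vP_v(\rho_v(x^\circ)+1/U)\le U$.
\end{definition}

Fix such an instance. Convexity gives $b_v\ge U^{-2}$, and Fact~\ref{fact:queue}(c) gives $\OPT\le2U^2$. Our parameters are
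\[
H=\lceil c_*\log_2U\rceil,\qquad B=c_1H^4,\qquad T_h=(2+1/H)^h/n\quad(0\le h\le H).
\]
The absolute constants $c_0,c_1,c_2,c_*$ are chosen large enough, in this order. Constants hidden in $O(\cdot)$ never depend on $c_*$, and they do not depend on $c_1$ when $B$ appears in the bound. Since $c_*$ is chosen last, each fixed polynomial in $U$ and $H$ which we encounter is at most $2^{H/10}$.

\subsection{A Convex Relaxation Valid for Every Policy}\label{sec:relax}

The \emph{activities} are the stages $(p,k)$ with $0\le k\le|p|$, and the servers. Stage $(p,0)$ stands for assigning a job to $p$, stage $(p,k)$ for completing its $k$-th visit, and activity $v$ for leaving capacity of $v$ unused. For a vector $z$ indexed by activities, define $Az\in\R^D\times\R^V$ by
\[
(Az)_i=\sum_{p\in\cP_i}z_{p,0},\qquad (Az)_v=z_v+\sum_{(p,k):\,p_k=v}z_{p,k}.
\]
Given a routing $x$ and speeds $\mu_v\ge\rho_v(x)$, the \emph{nominal rates} of the activities are $y_{p,k}=x_p$ and $y_v=\mu_v-\rho_v(x)$. For $T>0$, let
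\[
K_T=\Big\{\psi\in\R^D\times\R^V:\ |\psi_i|\le1\ \ \forall i,\quad \sum_i\lambda_iT\psi_i^2+\sum_v\psi_v^2\le1\Big\}.
\]

\begin{definition}\label{def:cp}
The variables of the program $\CP(C)$ are a routing $x$, speeds $\mu_v\in[\rho_v(x),2n]$, powers $u_v$, and stocks $q_{p,k}\ge0$ for $k\ge1$. In addition, for each $T\in\{T_h/B^2:1\le h\le H\}$, there are amplitudes $\omega_{v,T}\ge0$ and a linear map $L_T$. The constraints are
\begin{align}
&P_v(\mu_v)\le u_v,\qquad \sum_vu_v+\sum_v\rho_v(x)/b_v+\sum_{p,k}q_{p,k}\le4C,\label{eq:cp1}\\
&(AL_T\psi)_i=\lambda_iT\psi_i,\qquad (AL_T\psi)_v=\omega_{v,T}\psi_v\qquad\text{for all }\psi,\label{eq:cp2}\\
&|z_a|\le c_0Hy_aT,\qquad |z_{p,k}-z_{p,k-1}|\le c_0Hq_{p,k}\qquad\text{for all }z\in L_T(K_T),\label{eq:cp3}\\
&\omega_{v,T}+1\ge\sqrt{T/\sigma}\,\big(\mu_v-u_v\sigma/P_v(\sigma)\big).\label{eq:cp4}
\end{align}
In~\eqref{eq:cp4}, $\sigma$ ranges over the powers of two in $[1/T,8n]$ with $P_v(\sigma)>0$.
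\end{definition}

The program is convex. The map $L_T$ is the response to the noise at time scale $T$. Constraint~\eqref{eq:cp4} is a linear substitute for the nonconvex requirement that $\omega_{v,T}$ be about $\sqrt{\mu_vT}$.

\begin{lemma}[Linearization]\label{lem:linear}
Let $\Omega\ge3$. Let $\xi$ have at most $\Omega$ coordinates, which are independent centered Poisson variables with variances $\nu_w\in[1/\Omega,\Omega]$. Let $z$ be an integrable random vector with $Az=\xi$. Consider at most $3\Omega$ linear functionals $\phi$, including all the coordinates of $z$. There is a linear map $L$ with $AL=\diag(\nu)$ such that, for each $\phi$,
\[
|\phi(L\psi)|=O(\log\Omega)\,\E|\phi(z)|\qquad\text{for all }\psi\in K=\Big\{\psi:\|\psi\|_\infty\le1,\ \sum_w\nu_w\psi_w^2\le1\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $|\phi(z)|\le\Omega^{13}\E|\phi(z)|$ for every $\phi$. By Markov's inequality, $\Pr[\mathcal E^c]\le3\Omega^{-12}$. Define $L'\psi=\E[z\ip{\psi}{\xi}\ind_{\mathcal E}]$. For $\psi\in K$, the variable $g=\ip\psi\xi$ satisfies Fact~\ref{fact:pp}(b) with $S=b=1$. Hence, for a suitable $u=O(\log\Omega)$,
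\[
|\phi(L'\psi)|\le\E|\phi(z)|\cdot\big(u+\Omega^{13}\,\E[|g|\ind\{|g|>u\}]\big)=O(\log\Omega)\,\E|\phi(z)| .
\]
Next, $AL'=\E[\xi\xi^\top\ind_{\mathcal E}]=\diag(\nu)(\Id-Q)$, where $Q_{ww'}=\E[\xi_w\xi_{w'}\ind_{\mathcal E^c}]/\nu_w$. As $\E\xi_w^4\le4\Omega^2$, H\"older's inequality gives $|Q_{ww'}|\le2\sqrt3\,\Omega^{-4}$. So $Q$ maps $K$ into the cube of radius $1/(2\Omega)$, which lies in $K/2$. Thus $(\Id-Q)^{-1}$ exists and maps $K$ into $2K$, and we take $L=L'(\Id-Q)^{-1}$.
\end{proof}

\begin{proposition}\label{prop:relax}
Let $\pi$ have finite cost. Then some routing $x$ has $\sum_v\rho_v(x)/b_v\le J(\pi)$ and $\sum_vP_v(\rho_v(x))\le J(\pi)$. Moreover, $\CP(C)$ is feasible for every $C\ge\max\{1,J(\pi)\}$.
\end{proposition}
\begin{proof}
\emph{Averages.} Label each job by the route which it eventually takes, or by any of its allowed routes if it is never routed. Let $Y_{p,k}(t)$ count the jobs with label $p$ which have arrived and completed at least $k$ visits by time $t$. The numbers $Y_{p,k-1}(t)-Y_{p,k}(t)$ are nonnegative and sum to $N(t)$.

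Since $J(\pi)<\infty$, there are horizons $t_j\to\infty$ along which $\E N(t_j)$ is bounded. By the \emph{average} of a process we mean the limit of its expected time average over $[0,t_j]$. We pass to a subsequence along which all the limits below exist.

Let $x_p=\lim_j\E Y_{p,k}(t_j)/t_j$. This does not depend on $k$, and $x$ is a routing. The average of $s_v$ is $\rho_v=\rho_v(x)$. Let $q_{p,k}$ be the average of $Y_{p,k-1}-Y_{p,k}$, and let $\bar u_v$ be that of $P_v(s_v)$. Then $\sum q_{p,k}+\sum\bar u_v\le J(\pi)$. Jensen's inequality gives $P_v(\rho_v)\le\bar u_v$, and~\eqref{eq:b} gives $\sum\rho_v/b_v\le J(\pi)$. This proves the first claim.

\emph{Speeds.} Put $u_v=2\bar u_v+1/n$ and $\mu_v=\max\{s\le2n:P_v(s)\le u_v\}$. Then~\eqref{eq:cp1} holds, and $\mu_v\ge\max\{\rho_v,U^{-3}\}$. We claim that the average of $(s_v-\mu_v)_+$ is at most $y_v=\mu_v-\rho_v$.

If $\mu_v=2n$, this average is at most $\rho_v\le y_v$. If $P_v$ is infinite beyond $\mu_v$, it is zero. In the remaining case $P_v(\mu_v)=u_v>P_v(\rho_v)$, and convexity gives
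\[
P_v(s)\ge(s-\mu_v)_+\,(u_v-\bar u_v)/y_v .
\]
Taking averages proves the claim. Since $|s-\mu|=\mu-s+2(s-\mu)_+$, the average of $|s_v-\mu_v|$ is at most $3y_v$.

\emph{Noise.} Build a process $\Pi_v$ by keeping each completion at $v$ with probability $\min\{1,\mu_v/s_v(t)\}$, and adding points with intensity $(\mu_v-s_v(t))_+$. By Fact~\ref{fact:pp}(a), the $\Pi_v$ are Poisson processes of rates $\mu_v$, independent of each other and of the arrival processes $\Pi_i$. Let $Y_v$ be $\Pi_v$ minus the number of completions at $v$. Then $AY(t)=\Pi(t)$, and the expected total variation of $Y_v$ on $[0,t]$ is $\E\int_0^t|s_v-\mu_v|$.

Fix $T$. Choose $s$ uniformly in $[0,t_j-T]$, independently of everything else, and let $z=Y(s,s+T]-yT$. The coordinates of $Az$ are independent centered Poisson variables, with variances $\lambda_iT$ and $\mu_vT$. As $j\to\infty$,
\[
\E|z_a|\le4y_aT+o(1),\qquad \E|z_{p,k}-z_{p,k-1}|\le2q_{p,k}+o(1).
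\]
Apply Lemma~\ref{lem:linear} to these at most $3n$ functionals, with $\Omega=2^{3H}$. The resulting maps are bounded in $j$, so they have a limit point $L$.

To obtain $L_T$, treat column $v$ of $L$ as follows. If $\mu_vT\ge1$, divide it by $\sqrt{\mu_vT}$ and put $\omega_{v,T}=\sqrt{\mu_vT}$. Otherwise, replace it by zero and put $\omega_{v,T}=0$. Then $L_T(K_T)\subseteq L(K)$, so~\eqref{eq:cp2} and~\eqref{eq:cp3} hold. Finally, the right side of~\eqref{eq:cp4} is at most $0$ for $\sigma\le\mu_v$, by convexity. For $\sigma\ge\mu_v$, it is at most $\sqrt{\mu_vT}\le\omega_{v,T}+1$.
\end{proof}

Let $x$ minimize $\sum_v\rho_v(x)/b_v$. If the minimum is at most $1/2$, route independently by $x$, and run $v$ at speed $b_v$ while it is busy. By Fact~\ref{fact:queue}(c), this costs at most $3\sum_v\rho_v(x)/b_v\le3\,\OPT$, and we are done.

From now on, we may therefore assume $\OPT\ge1/2$. Let $C\ge1$ be the smallest power of two for which $\CP(C)$ is feasible, so that $C\le2\,\OPT\le4U^2$. We next adjust a solution so as to set aside a small reserve speed $\delta=1/(256U^2)$ at every server.

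\begin{lemma}\label{lem:speeds}
From a solution of $\CP(C)$, we can obtain a routing $x$ with all $x_p\ge1/(128U^5)$, speeds $\mu_v\in[\rho_v,4n]$ where $\rho_v=\rho_v(x)$, and a partition of the servers into \emph{heavy} and \emph{light} ones, such that the following hold.
\begin{itemize}
\item[(a)] The number $m$ of heavy servers is $O(C)$, and every light server has $\rho_v\le\mu_v/8$.
\item[(b)] The sums $\sum q_{p,k}$, $\sum_v\rho_v/\mu_v$ and $\sum_v\rho_vP_v(\mu_v+\delta)/(\mu_v+\delta)$ are $O(C)$.
\item[(c)] There are $L_T$ and $\omega_{v,T}$ which satisfy~\eqref{eq:cp2}, and which satisfy~\eqref{eq:cp3}, up to a constant factor, for all stages and heavy servers. Every heavy server has $\mu_vT\le32(\omega_{v,T}+1)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
First, we ensure that $\mu_vT\le16(\omega_{v,T}+1)^2$ for all $v$ and $T$. Suppose that $P_v(2\mu_v)>8u_v$. The inequality is trivial if $\mu_vT<1$. Otherwise, it follows from~\eqref{eq:cp4} with $\sigma\in[2\mu_v,4\mu_v)$, since then $u_v\sigma/P_v(\sigma)\le\mu_v/2$.

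If $P_v(2\mu_v)\le8u_v$, double $\mu_v$, after which $y_v\ge\mu_v/2$. Reset $\omega_{v,T}$ to $\sqrt{\mu_vT}\,\ind\{\mu_vT\ge1\}$, and replace column $v$ of $L_T$ by $\omega_{v,T}$ times the unit vector of activity $v$. We have $\omega_{v,T}\le2y_vT$, and $K_T$ is closed under setting coordinates to zero. So~\eqref{eq:cp3} is preserved up to a constant factor. In both cases, $P_v((\mu_v-\delta)_+)\le8u_v$.

Second, mix into $x^\circ$, with weight $1/(2nU)$, the routing which splits every flow evenly. The result $x'$ has $x'_p\ge1/(2U^4)$ and $\sum_vP_v(\rho_v(x')+1/(2U))\le U$. With $\eta=1/(64U)$, replace $x$ by $(1-\eta)x+\eta x'$, and $\mu_v$ by $(1-\eta)\mu_v+\eta\rho_v(x')$. No nominal rate drops by more than half. In terms of the old speed $\mu_v$, the new speed plus $\delta$ is at most
\[
(1-\eta)(\mu_v-\delta)_++\eta\big(\rho_v(x')+1/(2U)\big).
\]
So the new speeds satisfy $\sum_vP_v(\mu_v+\delta)=O(C)$.

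Third, let $\bar b_v=\min\{b_v,n\}$. By~\eqref{eq:b}, $\sum_v\rho_v(x')/\bar b_v\le2U$, and hence $\sum_v\rho_v/\bar b_v=O(C)$. Call $v$ heavy if $\rho_v>\bar b_v/16$. Then $m=O(C)$. A heavy server has $\eta\rho_v(x')\le\bar b_v/32\le\rho_v/2$, so the second step at most doubled its speed. This proves (c). For a light server, reset $\mu_v=\bar b_v/2$. Then $P_v(\mu_v+\delta)\le1$, and (a) and (b) follow.
\end{proof}

From here on, we drop the activities of the light servers, and the corresponding rows of $A$.

\subsection{The Timetable}\label{sec:timetable}

Let $\mathbf e_{p,k}\in\R^m$ be the unit vector of the server $p_k$ if it is heavy, and zero otherwise. We allow a time $d_v=H^8/\mu_v$ for a visit to $v$.

\begin{lemma}[Removing outliers]\label{lem:outliers}
Let $\Sigma\succeq\Id$, and let finitely many vectors $a_j\in\R^m$ have weights $w_j\ge0$. One can remove vectors of total weight at most $B^2m\ln(1+\sum_jw_j\|a_j\|_2^2)$ so that every remaining vector has $\|a_j\|_{\Gamma^{-1}}\le1/B$. Here $\Gamma=\Sigma+\sum w_ja_ja_j^\top$, with the sum taken over the remaining vectors.
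\end{lemma}
\begin{proof}
Remove violating vectors one at a time. Removing $a_j$ multiplies $\det\Gamma$ by $1-w_j\|a_j\|^2_{\Gamma^{-1}}\le e^{-w_j/B^2}$. The ratio $\det\Gamma/\det\Sigma$ is initially at most $(1+\sum_jw_j\|a_j\|_2^2)^m$, and it never falls below $1$.
\end{proof}

We group the visits of each route into a tree of \emph{blocks}. A block $I$ of level $h$ on route $p$ has length $|I|=T_h$ and weight $x_pT_h$. Its vector $a_I$ is the sum of $\mathbf e_{p,k}$ over the visits which it contains.

\emph{Level $0$.} Route $p$ is a list with one block for each visit, together with empty blocks. Before visit $k$, insert the fewest empty blocks of total length at least $B^2q_{p,k}/x_p+d_{p_{k-1}}$, omitting the second term for $k=1$. After the last visit, insert the fewest of total length at least $d_{p_{|p|}}$.

\emph{Covariances.} Once the levels up to $h$ have been built, let
\[
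\Sigma_h=B^2\,\Id+\sum_p\ \sum_{I\text{ on }p\text{ of level}\le h}x_p|I|\,a_Ia_I^\top .
\]

\emph{Level $h\ge1$.} On each route with at least two blocks of level $h-1$, pair up consecutive blocks, leaving at most one over. Apply Lemma~\ref{lem:outliers} to the pairs of all routes together, with weights $x_pT_h$ and $\Sigma=\Sigma_{h-1}$. Each remaining pair becomes a block of level $h$. Each member of a removed pair, and each block left over, becomes the only child of a block of level $h$.

Route $p$ stops at the level $h_p$ at which it has one block. Let $\ell_p=T_{h_p}$, and let $a_p$ be the vector of that block.

\emph{Times.} Place the top block of $p$ on the interval $[\ell_p,2\ell_p]$. Inside a block of level $h$, place its children in order, leaving a free margin of at least $T_{h-1}/(3H)$ on both sides of each. This is possible because $T_h=(2+1/H)T_{h-1}$. Let $\theta_{p,k}$ be the right endpoint of the level-$0$ block of visit $k$. Put $\theta_{p,0}=0$ and $\tau_{p,k}=\theta_{p,k}-\theta_{p,k-1}$.

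\begin{lemma}\label{lem:timetable}
Every route stops by level $H$, and the following hold.
\begin{itemize}
\item[(a)] $\sum_px_p\ell_p=O(H^{10}C)$.
\item[(b)] Every block $I$ of level at most $h$ has $\|a_I\|_{\Sigma_h^{-1}}\le1/B$.
\item[(c)] $x_p\tau_{p,k}\ge B^2q_{p,k}$, and $\tau_{p,k}\ge d_{p_{k-1}}$ for $k\ge2$. The blocks which contain exactly one of the stages $(p,k-1)$ and $(p,k)$ have total length $O(H)\tau_{p,k}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $n_{p,h}$ be the number of level-$h$ blocks of $p$, and let $\Psi_{p,h}=x_pT_h(n_{p,h}-1)$. By Lemma~\ref{lem:speeds}(b), $\sum_p\Psi_{p,0}=O(H^8C)$. If $r$ pairs of $p$ are removed at level $h$, then $n_{p,h}-1\le(n_{p,h-1}-1)/2+r$, so
\[
\Psi_{p,h}\le\Big(1+\frac1{2H}\Big)\Psi_{p,h-1}+rx_pT_h .
\]
Each level removes total weight $O(B^2mH)$. Therefore $\sum_p\max_{h\le H}\Psi_{p,h}=O(H^{10}C)$. As $x_pT_H$ exceeds this bound, no route has two blocks of level $H$. Also $x_p\ell_p\le3\Psi_{p,h_p-1}$, which proves (a).

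Part (b) holds at level $0$ since $\Sigma_0\succeq B^2\Id$. It holds for pairs by Lemma~\ref{lem:outliers}, and for blocks with one child by induction, because the matrices $\Sigma_h$ increase with $h$.

The first two claims in (c) follow from the empty blocks. For the last one, each level has at most two blocks of the stated kind. Each of them has $|I|\le3H\tau_{p,k}$, by the margins if $k\ge2$, and because $\tau_{p,1}\ge\ell_p$ if $k=1$. Summing a geometric series finishes the proof.
\end{proof}

A \emph{move} is a vector $z$ indexed by activities, with $\sum_{p\in\cP_i}z_{p,0}=0$ for all $i$. For a move, we regard $Az$ as a vector in $\R^m$. Its size at level $h$ is
\[
\|z\|_h=\max\Big\{\max_a\frac{|z_a|}{y_aT_h},\ \max_{p,\,k\ge1}\frac{|z_{p,k}-z_{p,k-1}|}{x_p\tau_{p,k}}\Big\},
\]
with $0/0=0$. At time scale $T_h$, noise also comes from whole jobs with shorter timetables and from the servers. To account for it, let
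\[
\Lambda_h=\Sigma_h+T_h\sum_{p:\,h_p<h}x_pa_pa_p^\top+T_h\diag(\mu_v:v\text{ heavy}).
\]
The next lemma says that noise with this covariance can be offset by small moves.

\begin{lemma}\label{lem:inverse}
For $1\le h\le H$, there is a linear map $R_h$ from $\R^m$ to moves such that
\[
\|R_hw\|_h=O(H/B)\,\|w\|_{\Lambda_h^{-1}},\qquad \|w-AR_hw\|_\infty=O(B)\,\|w\|_{\Lambda_h^{-1}} .
\]
There is also a linear map $S_h$ which satisfies these bounds with $\Sigma_h$ in place of $\Lambda_h$, and whose moves vanish on the stages $(p,0)$ and on the servers.
\end{lemma}
\begin{proof}
Let $g=\Lambda_h^{-1}w$. The construction is linear in $g$, and for the bounds we normalize $\|g\|_{\Lambda_h}=\|w\|_{\Lambda_h^{-1}}=1$. Then $\|g\|_2\le1/B$. By Lemma~\ref{lem:timetable}(b), $|\ip{a_I}g|\le1/B$ for all blocks of level at most $h$. We treat the four terms of
\[
w=B^2g+\sum_{p,I}x_p|I|\ip{a_I}g\,a_I+\sum_{p:\,h_p<h}x_pT_h\ip{a_p}g\,a_p+T_h\diag(\mu)g
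\]
separately. The first has norm at most $B$, and we leave it in $w-AR_hw$.

For the second, let each block $I$ add $x_p|I|\ip{a_I}g$ to every visit which it contains. This defines a move $z'$ such that $Az'$ is the second term. We have $|z'_{p,k}|\le2x_pT_h/B$. Together with Lemma~\ref{lem:timetable}(c), this gives $\|z'\|_h=O(H/B)$.

For the third, let $z''$ equal $x_pT_h\ip{a_p}g$ on all stages of each route with $h_p<h$, including stage $0$. Then $\|z''\|_h\le1/B$, and the server coordinates of $Az''$ form the third term. However, $z''$ is not a move, since it changes the number of arrivals.

The relaxation corrects this and supplies the fourth term. Put $T=T_h/B^2$ and
\[
\psi_i=\frac{B^2}{\lambda_i}\sum_{p\in\cP_i:\,h_p<h}x_p\ip{a_p}g,\qquad
\psi_v=-\frac{\mu_vT_hg_v}{\omega_{v,T}}\quad\text{for heavy $v$ with }\omega_{v,T}\ge1,
\]
and let the other coordinates of $\psi$ be zero. Then $|\psi_i|\le B$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:speeds}(c),
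\[
\lambda_iT\psi_i^2\le B^2T_h\sum_{p\in\cP_i:\,h_p<h}x_p\ip{a_p}g^2,\qquad \psi_v^2\le128B^2\mu_vT_hg_v^2 .
\]
Hence $\psi\in12B\cdot K_T$. By~\eqref{eq:cp3}, the coordinates of $L_T\psi$ are $O(HB)\,y_aT$, and its differences along routes are $O(HB)\,q_{p,k}$. So $\|L_T\psi\|_h=O(H/B)$, by Lemma~\ref{lem:timetable}(c).

Let $R_hw=z'+z''-L_T\psi$. By~\eqref{eq:cp2}, this is a move, and it accounts for the fourth term except at servers with $\omega_{v,T}<1$. At those servers $\mu_vT_h\le128B^2$, so the omitted coordinate is at most $128B$.

For $S_h$, take $g=\Sigma_h^{-1}w$ and use $z'$ alone.
\end{proof}

Let $c_p(\theta)=\sum_{k\ge1:\,\theta_{p,k}\le\theta}\mathbf e_{p,k}$ be the work of a job up to position $\theta$ of its timetable. The next lemma bounds the noise caused by stretches of timetables. In it, $s$ plays the role of the arrival time.

\begin{lemma}\label{lem:variance}
For each route $p$, let $f_p,\tilde f_p:\R\to\R$ be monotone maps under which the preimage of any interval is at most twice as long as the interval. Let $\phi_p(s)=\ip g{c_p(f_p(s))-c_p(\tilde f_p(s))}$ and $0\le h\le H$. Suppose that either
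\begin{itemize}
\item[(i)] $\|g\|_{\Lambda_h}\le1$, and $|f_p-\tilde f_p|\le4T_h$ for all $p$; or
\item[(ii)] $\|g\|_{\Sigma_h}\le1$, and $|f_p-\tilde f_p|\le4\min\{T_h,\ell_p\}$ for all $p$.
\end{itemize}
Then $|\phi_p|=O(1)$ and $\sum_px_p\int\phi_p(s)^2ds=O(H)$.
\end{lemma}
\begin{proof}
Let $j=\min\{h,h_p\}$. The vector $c_p(\theta)$ is a sum of $a_I$ over two kinds of blocks. The first kind are the blocks of level $j$ which end by $\theta$. The second kind are the blocks of lower level which end by $\theta$ while their parent does not. There are at most two blocks of the second kind per level. Hence $\phi_p(s)$ is a signed sum of $O(H)$ terms $\ip g{a_I}$, each at most $1/B$ in absolute value. This proves the first bound.

A block $I$ of level below $j$ occurs only if $f_p(s)$ or $\tilde f_p(s)$ lies in its parent, which happens for a set of $s$ of measure $O(|I|)$. A block of level $j$ occurs only if its right endpoint lies between $f_p(s)$ and $\tilde f_p(s)$. This happens for a set of measure $O(T_h)$ in case (i), and $O(T_j)$ in case (ii). By the Cauchy--Schwarz inequality, $\sum_px_p\int\phi_p^2$ is thus $O(H)\|g\|^2_{\Lambda_h}$ in case (i), and $O(H)\|g\|^2_{\Sigma_h}$ in case (ii).
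\end{proof}

\subsection{The Algorithm}\label{sec:alg}

The policy works in \emph{epochs} of length at most $\Theta=\lceil2^{H/3}\rceil$. We describe one epoch, measuring time from its start. The multiples of $T_0$ are called \emph{grid times}.

The jobs are divided into $G=2(H+2)$ groups, which form two halves $j\in\{0,1\}$. Half $j$ has one \emph{steering group} $(j,*)$, whose routes we adjust, and \emph{pools} $(j,r)$ for $0\le r\le H$, whose timing we adjust. Each pool has a \emph{plan} $Z^{j,r}(t)$, which is a move, and \emph{lags} $\Delta^{j,r}_{p,k}(t)$. Both are defined after Algorithm~\ref{alg:main}. Steering groups have lag zero, and a dot denotes the left derivative in time.

\begin{algorithm}[h]
\caption{Timetables with cascading corrections.}\label{alg:main}
\begin{algorithmic}[1]
\State Put each arriving job in a uniformly random group.
\State A job of flow $i$ in a pool takes route $p$ with probability $x_p/\lambda_i$. In the steering group of half $j$, the probability is $(x_p+G\dot Z^{j,H}_{p,0}(t))/\lambda_i$. If $|\dot Z^{j,H}_{p,0}(t)|>x_p/G$ for some route, this rule is overridden and $x_p/\lambda_i$ is used.
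\State Visit $k$ of a job which arrived at time $s$ falls \emph{due} at the first time $t$ with $t-\theta_{p,k}-\Delta_{p,k}(t)\ge s$, where $\Delta$ is the lag of its group. Once the visit is due and the previous one is complete, the job joins the FCFS queue of $v=p_k$, which is served at speed $\mu_v$.
\State The epoch ends at time $\Theta$. It ends earlier if $N_0=\lceil c_2H^{10}C\rceil$ of its jobs are present, or if some $|\Delta^{j,r}_{p,k}|$ with $k\ge1$ reaches $\theta_{p,k}$. Its unfinished jobs then move to the \emph{reserve}, and a new epoch begins.
\State The jobs in the reserve finish their routes one job at a time, in the order in which they entered it, using the additional speed $\delta$.
\end{algorithmic}
\end{algorithm}

\paragraph{The noise.} A \emph{tick} of server $v$ is a completion in its FCFS queue. While this queue is empty, the policy simulates ticks at rate $\mu_v$, which uses no power. By Fact~\ref{fact:pp}(a), the ticks form Poisson processes $\Pi_v$, independent of each other and of the arrivals. Let $M^V(t)=(\Pi_v(t)-\mu_vt)_{v\text{ heavy}}$.

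Let $M_p^\gamma$ be the compensated process of the arrivals to route $p$ in group $\gamma$. All these processes are taken to be zero at negative times. Without lags, group $\gamma$ would cause the fluctuation
\[
W^\gamma(t)=\sum_{p,\,k\ge1}M^\gamma_p(t-\theta_{p,k})\,\mathbf e_{p,k}=\sum_p\int c_p(t-s)\,dM_p^\gamma(s).
\]

\paragraph{The signals.} Plan $Z^{j,r}$ has the task of cancelling a signal $X^{j,r}$. The first signal of a half contains the fluctuation of the pools of the \emph{other} half:
\[
X^{j,H}=W^{j,*}+\sum_{r=0}^HW^{1-j,r}-\tfrac12M^V .
\]
Each further signal is the error left by the previous pool. For $0\le r\le H$,
\[
X^{j,r-1}(t)=\sum_{p,\,k\ge1}\Big(M_p^{j,r}\big(t-\theta_{p,k}-\Delta^{j,r}_{p,k}(t)\big)-M_p^{j,r}(t-\theta_{p,k})\Big)\mathbf e_{p,k}.
\]

\paragraph{The plans and the lags.} For a signal $X$, let $X_h(t)$ be the average of $X(T_0\lfloor s/T_0\rfloor)$ over $s\in[t-T_h,t]$. Define
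\begin{align*}
Z^{j,H}&=-\sum_{h=1}^HR_h\big(X^{j,H}_{h-1}-X^{j,H}_h\big),\\
Z^{j,r}&=-\sum_{h=1}^{r+1}S_h\big(X^{j,r}_{h-1}-X^{j,r}_h\big)-S_{r+1}X^{j,r}_{r+1}\qquad(0\le r<H),\\
\Delta^{j,r}_{p,k}(t)&=-\frac G{x_p}\Big(Z^{j,r}_{p,k}(t)-Z^{j,r}_{p,0}(t-\theta_{p,k})\Big).
\end{align*}
Plans and lags are continuous and piecewise linear. They depend only on the signals at earlier grid times. By the stopping rule in Step~4, the signals depend only on the past. So the policy is well defined and online. The probabilities in Step~2 sum to one because the plans are moves.

\subsection{Analysis of the Algorithm}

For the analysis, we continue the arrivals, ticks, signals and plans of an epoch up to time $\Theta$, even if the epoch ends earlier.

The two halves provide the following independence. The lags of pool $(j,r)$ are determined by the ticks, the steering group of half $j$, the arrivals to the pools of half $1-j$, and the arrivals to the pools $(j,r')$ with $r'>r$. \emph{Conditioned on all of these, the arrivals to pool $(j,r)$ are still independent Poisson processes with rates $x_p/G$.} The arrivals to a steering group have intensities at most $2x_p/G$.

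In the next two lemmas, we apply Fact~\ref{fact:pp}(b) with $u=3H$. The number of applications is at most $\Theta^2$ times a polynomial in $U$ and $H$, and hence at most $2^{2H}$. We call the epoch \emph{typical} if none of them fails. This has probability at least $1/2$.

We say that the lags of pool $(j,r)$ are \emph{regular} if, on $[0,\Theta]$,
\[
|\dot\Delta_{p,k}|\le1/4,\qquad|\Delta_{p,k}-\Delta_{p,k-1}|\le\tau_{p,k}/4,\qquad|\Delta_{p,k}|\le T_r .
\]
Since $\Delta_{p,0}=0$, the second condition implies $|\Delta_{p,k}|\le\theta_{p,k}/4\le\ell_p/2$.

\begin{lemma}\label{lem:cascade}
In a typical epoch, all lags are regular, Step~2 is never overridden, and $|\dot Z^{j,H}_v|\le y_v/2$ for all heavy $v$. At all grid times,
\[
\|X^{j,r}+AZ^{j,r}\|_\infty=O(H^2B)\quad(0\le r\le H),\qquad \|X^{j,-1}\|_\infty=O(HB).
\]
\end{lemma}
\begin{proof}
Fix a half $j$, and omit it from the notation. An \emph{$h$-increment} of a signal $X$ is a difference $X(t)-X(t')$, for grid times $t,t'\le\Theta$ with $|t-t'|\le2T_h$. We use two observations. First, $X_{h-1}(t)-X_h(t)$ is an average of $h$-increments. Second, $T_h\dot X_h(t)$ is an $h$-increment.

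\emph{The first plan.} Let $w$ be an $h$-increment of $X^H$, and let $g$ be a fixed vector with $\|g\|_{\Lambda_h}\le1$. Then $\ip gw$ is an integral of deterministic functions against the compensated arrivals and ticks. For the arrivals, apply Lemma~\ref{lem:variance}(i) with $f_p(s)=t-s$ and $\tilde f_p(s)=t'-s$. For the ticks, use $\sum_v\mu_vT_hg_v^2\le1$ and $|g_v|\le1$. Fact~\ref{fact:pp}(b) gives $|\ip gw|=O(H)$.

By Lemma~\ref{lem:inverse} and duality, $\|R_hw\|_h$ is a maximum of $O(n)$ expressions $|\ip gw|$ with $\|g\|_{\Lambda_h}=O(H/B)$. The same is true of $\|w-AR_hw\|_\infty$, with $\|g\|_{\Lambda_h}=O(B)$. Also, the diagonal entries of $\Lambda_0$ are $O(B^2)$. Hence all $h$-increments satisfy
\begin{equation}\label{eq:incr}
\begin{aligned}
&\|R_hw\|_h=O(H^2/B)\quad\text{and}\quad\|w-AR_hw\|_\infty=O(HB)&&\text{if }h\ge1,\\
&\|w\|_\infty=O(HB)&&\text{if }h=0 .
\end{aligned}
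\end{equation}
Summing over $h$, the two observations show that $Z=Z^H$ satisfies
\begin{equation}\label{eq:plan}
|\dot Z_a|=O(H^3/B)\,y_a,\qquad|Z_{p,k}-Z_{p,k-1}|=O(H^3/B)\,x_p\tau_{p,k}.
\end{equation}
We have $G=O(H)$ and $B=c_1H^4$. For large $c_1$, it follows that Step~2 is not overridden, that $|\dot Z_v|\le y_v/2$, and that the lags of pool $H$ are regular. The last condition of regularity holds because $\ell_p\le T_H$.

With $X=X^H$, telescoping gives
\[
X+AZ=(X-X_0)+\sum_{h=1}^H(\Id-AR_h)(X_{h-1}-X_h)+X_H .
\]
By~\eqref{eq:incr}, the terms other than $X_H$ contribute $O(H^2B)$ at grid times. Each value of $X$ at a grid time is an $H$-increment, and the diagonal entries of $\Lambda_H$ are $O(n^2T_H)$. So these values are $O(Hn\sqrt{T_H})$ in each coordinate. As $X$ vanishes at negative times, $\|X_H\|_\infty=O(Hn\Theta/\sqrt{T_H})\le1$.

\emph{The cascade.} Suppose that the lags of pool $r$ are regular, and condition on everything which determines them. Extend $\Delta_{p,k}(t)$ to a function $\Delta_p(\theta,t)$ which is linear between the points $\theta_{p,k}$ and constant outside them. It is $\frac14$-Lipschitz in each variable. Let $f_{p,t}(s)$ be the unique $\theta$ with $\theta+\Delta_p(\theta,t)=t-s$. This is the position at time $t$ of a job which arrived at time $s$, and
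\[
X^{r-1}(t)=\sum_p\int\big(c_p(f_{p,t}(s))-c_p(t-s)\big)\,dM^r_p(s).
\]
The map $f_{p,t}$ decreases with slope at least $4/5$ in absolute value. Moreover,
\[
|f_{p,t}(s)-(t-s)|\le\min\{T_r,\ell_p\},\qquad|f_{p,t}(s)-f_{p,t'}(s)|\le2|t-t'| .
\]
So Lemma~\ref{lem:variance}(ii) applies with $h=r$ to the value $X^{r-1}(t)$ itself.

It also applies to each $h$-increment with $h\le r$, after we split the integrand into two differences. For routes with $\ell_p\le T_h$, compare $f_{p,t}(s)$ with $t-s$, and $f_{p,t'}(s)$ with $t'-s$. For the other routes, compare $f_{p,t}(s)$ with $f_{p,t'}(s)$, and $t-s$ with $t'-s$.

As before, we obtain~\eqref{eq:incr}, with $S_h$ in place of $R_h$, for all $h$-increments with $h\le r$. We also obtain it with $h=r$ for the values of $X^{r-1}$ at grid times. If $r=0$, this is the claimed bound on $X^{-1}$.

If $r\ge1$, the two observations give~\eqref{eq:plan} for $Z^{r-1}$, and telescoping gives $\|X^{r-1}+AZ^{r-1}\|_\infty=O(H^2B)$. Finally, $Z^{r-1}$ uses only the levels up to $r$. Thus $|Z^{r-1}_{p,k}|=O(H^2/B)\,x_pT_r$, and
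\[
|\Delta^{r-1}_{p,k}|=O(H^3/B)\,T_r\le T_r/3\le T_{r-1}.
\]
The lags of pool $r-1$ are therefore regular, and the induction continues.
\end{proof}

\begin{lemma}\label{lem:epoch}
A typical epoch lasts for time $\Theta$.
\end{lemma}
\begin{proof}
Regular lags do not trigger the stopping rule, so we have to bound the number of jobs. Regularity also implies that visits $k-1$ and $k$ of a job fall due at least $\frac{3/4}{5/4}\tau_{p,k}\ge d_{p_{k-1}}/2$ apart.

Consider, at each server $v$, a virtual FCFS queue which receives the visits as soon as they fall due, and which is served by the ticks. We show that every visit leaves it within time $d_v/4$. Divide time into windows of length $d_v/8$. The expected number of ticks in a window is $H^8/8$, so in a typical epoch every window has at least $H^8/10$ ticks.

\emph{Light servers.} A job has at most one visit to $v$ due in a given window. For each group, the compensator of the number of such jobs is at most $2\rho_v(d_v/8)/G\le H^8/(32G)$. By Fact~\ref{fact:pp}(b), applied conditionally in the case of pools, their number is at most $H^8/(16G)+O(H)$. The total over the groups is less than $H^8/10$. Thus the visits which fall due in one window are finished by the end of the next.

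\emph{Heavy servers.} For $t\ge0$, the number of arrivals to route $p$ in a pool is $x_pt/G+M_p(t)$. In the steering group of half $j$, it has the additional term $Z^{j,H}_{p,0}(t)$. We use these formulas for $t<0$ as well, which can only increase the increments.

Evaluate them at $t-\theta_{p,k}-\Delta_{p,k}(t)$, and sum over the groups and over the stages at $v$. The result $F_v(t)$ has the property that at most $F_v(s,t]$ visits to $v$ fall due in $(s,t]$. The terms $Z^{j,H}_{p,0}(t-\theta_{p,k})$ of the steering groups cancel against those in the lags. Also, $\sum_\gamma W^\gamma-M^V=X^{0,H}+X^{1,H}$. Therefore
\[
F_v(t)-\Pi_v(t)=\text{const}-y_vt-\sum_jZ_v^{j,H}(t)+\sum_j\Big(X^{j,-1}(t)+\sum_{r=0}^H\big(X^{j,r}(t)+AZ^{j,r}(t)\big)\Big)_v .
\]
By Lemma~\ref{lem:cascade}, at grid times this is a nonincreasing function plus a term of size $O(H^3B)$. Between consecutive grid times, $F_v$ is nondecreasing, and a typical epoch has $O(H)$ ticks, since $\mu_vT_0\le4$. By Fact~\ref{fact:queue}(a), the virtual queue has length $O(H^7)$. This is less than the number of ticks in one window, and every interval of length $d_v/4$ contains a window.

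\emph{The number of jobs.} By induction over time, each visit is complete before the next one falls due, so the real queues equal the virtual ones. A job on route $p$ therefore leaves within time $2\ell_p+\ell_p/2+\ell_p/4<3\ell_p$. In a typical epoch, at every grid time, the number of jobs which arrived within the last $4\ell_p$ time units, summed over the routes, is $O(\sum_px_p\ell_p+H)$. Since $T_0\le\ell_p$, this bounds the number of jobs at all times. By Lemma~\ref{lem:timetable}(a), it is less than $N_0$ for large $c_2$.
\end{proof}

\begin{theorem}\label{thm:main}
Every $U$-bounded instance has an online policy with $J=O(\log^{10}U)\cdot\OPT$. Given $U$ and an oracle for the values of the $P_v$, the policy is computed by solving $O(\log U)$ linear programs of size $\mathrm{poly}(U)$ and performing $\mathrm{poly}(U)$ arithmetic operations. Running it takes $\mathrm{poly}(U)$ operations per unit of time in expectation.
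\end{theorem}
\begin{proof}
We have already dealt with the case $\min_x\sum_v\rho_v(x)/b_v\le1/2$. In all other cases we use Algorithm~\ref{alg:main}, and $C\le2\,\OPT$.

\emph{Energy.} The speed of $v$ never exceeds $\mu_v+\delta$. By convexity, a unit of work thus takes energy at most $P_v(\mu_v+\delta)/(\mu_v+\delta)$. Work is routed to $v$ at an expected rate of at most $2\rho_v$. By Lemma~\ref{lem:speeds}(b), the average power is $O(C)$.

\emph{Jobs.} The current epoch has at most $N_0$ jobs present. Each epoch passes one batch to the reserve, with at most $N_0$ jobs and $nN_0$ visits. While it is nonempty, the reserve completes visits at the points of an independent Poisson process of rate $\delta$.

Let $\chi_e$ indicate that epoch $e$ lasts for time $\Theta$ and contains at least $8nN_0$ of these points. The $\chi_e$ are independent. By Lemma~\ref{lem:epoch}, and since $\delta\Theta\ge16nN_0$, we have $\E\chi_e\ge1/3$. The number $Q_e$ of batches in the reserve at the start of epoch $e$ satisfies
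\[
Q_{e+1}\le(Q_e-8\chi_e)_++1 .
\]
It is dominated by a reflected random walk with bounded steps and negative drift, so $\sup_e\E Q_e^2=O(1)$.

For $e>4t/\Theta+1$, the probability that epoch $e$ starts before time $t$ is exponentially small in $e$. By the Cauchy--Schwarz inequality, the sum of $Q_e$ over the epochs which start before $t$ has expectation $O(1+t/\Theta)$. During epoch $e$, the reserve accumulates flow time at most $\Theta N_0Q_e$. So it holds $O(N_0)$ jobs on average, and $J=O(H^{10}C)$.

\emph{Computation.} We solve $\CP(C)$ for $C=1,2,4,\ldots$, after three changes which make it a linear program.
\begin{itemize}
\item Let $\tilde P_v$ be the linear interpolation of $P_v$ on the multiples of $\delta$, and replace $P_v(\mu_v)\le u_v$ by $\tilde P_v((\mu_v-\delta)_+)\le u_v$. This is weaker. It still implies $P_v((\mu_v-\delta)_+)\le u_v$, which is all that Lemma~\ref{lem:speeds} uses.
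\item Replace the ellipsoid in $K_T$ by a projection of a polytope of polynomial size, which lies between the ellipsoid and its half~\cite{BN01}. Then~\eqref{eq:cp3} is a linear system of polynomial size, by linear programming duality.
\item Round the square roots in~\eqref{eq:cp4} down, within a factor of two.
\end{itemize}
These changes preserve feasibility and affect only the constants. In the same way, one linear program finds a routing $x^\circ$ which witnesses Definition~\ref{def:bounded} with $2U$ in place of $U$. It is enough to know each $b_v$ within a factor of two.

There are $\mathrm{poly}(U)$ blocks, and $R_h$ and $S_h$ are given by explicit linear algebra. In an epoch, all plans and lags are piecewise linear with $\mathrm{poly}(U)$ pieces, and they are computed from the values of the signals at the grid times.
\end{proof}

\begin{corollary}\label{cor:cases}
Let $\Phi=1/\min\{\min_i\lambda_i,\min_vb_v\}$.
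\begin{itemize}
\item[(a)] Suppose that each $P_v$ is zero on $[0,b_v]$ and infinite beyond it, and that some routing has $\rho_v\le(1-\varepsilon)b_v$ for all $v$. Then the policy is $O(\log^{10}(n\Phi/\varepsilon))$-competitive for the mean number of jobs, and so, by Little's law, for the mean response time.
\item[(b)] If $P_v(s)=\gamma_vs^\alpha$ for all $v$, with $\alpha>1$, then there is an $O(\log^{10}(n\alpha\Phi))$-competitive online policy.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), take $U=\max\{n,\Phi/\varepsilon\}$. For (b), let $x^\circ$ minimize $\sum_vP_v(\rho_v(x))$, and let $E_0\le\OPT$ be the minimum. With the loads of $x^\circ$, the speeds $\rho_v+\max\{\rho_v,b_v\}/\alpha$ need total power at most $e(E_0+n)$. If $E_0\ge n\alpha$, the static policy with these speeds costs $O(E_0)$, by Fact~\ref{fact:queue}(c). Otherwise, the instance is $6n\alpha\Phi$-bounded.
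\end{proof}

\subsection{Every Online Policy Can Lose a Factor \texorpdfstring{$\Omega(\log U)$}{Omega(log U)}}

Consider servers $v_0,v_1,\ldots,v_m$, each with speed limit $m+1$ and zero power up to it. There are $m$ flows of rate $2$. A job of flow $i$ either visits its private server $v_i$ exactly $m$ times, or visits the shared server $v_0$ once. After normalizing time, this instance is $U$-bounded with $U=O(m^2)$. In the proof, we keep the original unit of time.

\begin{proposition}\label{prop:lower}
On this instance, $\OPT=O(m)$, while every online policy has cost $\Omega(m\log m)$.
\end{proposition}
\begin{proof}
\emph{The optimum.} Let $X_i(t)=\Pi_i(t)-\lfloor t\rfloor$, $F_i(t)=\inf_{u\ge t}X_i(u)$, and $R_i=X_i-F_i\ge0$. The process $F_i$ is nondecreasing, and it has unit jumps, at arrival times only. Send an arriving job to $v_0$ if $F_i$ jumps, and hold it otherwise. At each integer time, release one held job of flow $i$, if there is one, to $v_i$. All servers work at full speed on one job at a time.

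At most $R_i(t)$ jobs of flow $i$ are held. At integer times $k$, the variables $R_i(k)$ have a common distribution with an exponential tail, and they are independent across $i$. Also, $R_i(t)\le R_i(\lceil t\rceil)+1$. So $O(m)$ jobs are held on average.

A job needs a time of mean $m/(m+1)$ and variance $m/(m+1)^2$ at $v_i$. By Fact~\ref{fact:queue}(b), it waits there for $O(1)$ time in expectation.

With $R=\sum_iR_i$, server $v_0$ receives at most $\sum_i\Pi_i(s,t]-m(t-s)+m+R(s)$ jobs in $(s,t]$. Let $\Pi_0$ be its tick process. Its queue at time $t$ is at most
\[
m+\sup_{s\le t}\Big(\sum_{i\ge1}\Pi_i(s,t]-\Pi_0(s,t]-\big(m-\tfrac12\big)(t-s)\Big)+\sup_{s\le t}\Big(R(s)-\frac{t-s}2\Big).
\]
The process in the first supremum has drift $-1/2$ and variance $3m+1$, so this supremum has mean $O(m)$. The second has mean at most
\[
O(m)+2\sum_{k\ge0}\E\big(R(0)-\E R(0)-k/2\big)_+=O\big(m+\operatorname{Var}R(0)\big)=O(m).
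\]

\emph{Online policies.} Consider an online policy of finite cost. Let $\iota_i(t)=1-s_{v_i}(t)/(m+1)$ be the unused fraction of the capacity of $v_i$. The expected number of departures by time $t$ is at most
\[
(2m+2)t-\Big(1+\frac1m\Big)\sum_i\E\int_0^t\iota_i .
\]
Along horizons with bounded $\E N(t)$, this number is $2mt-O(1)$. So the average of $\sum_i\iota_i$ is at most $2$.

Let $k=\lfloor(\ln m)/8\rfloor$ and $w=2k+2$. Suppose that at most $k$ jobs of flow $i$ are present at time $t$. With probability $e^{-2w}$, no job of this flow arrives in $(t,t+w]$. This event is independent of the past and of the works. When it occurs, the expected work available to $v_i$ in this interval is at most $km$. Writing $N_i$ for the number of jobs of flow $i$, we get
\[
\E\int_t^{t+w}\iota_i\ \ge\ \Pr[N_i(t)\le k]\cdot e^{-2w}\cdot w/2 .
\]
Hence the average of $\sum_i\Pr[N_i\le k]$ is at most $4e^{2w}=O(\sqrt m)$. For large $m$, the cost is therefore at least $km/2$.
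\end{proof}

\section{Conclusion and Open Problems}

With Poisson arrivals and exponential work, one convex program and one rounding scheme control every $U$-bounded network to within a factor polylogarithmic in $U$, for all convex power functions. The rounding pays for each heavily loaded server, and not for each flow or each stage of a route. This is why the guarantee holds at every load. Three questions remain.
\begin{enumerate}
\item \emph{The exponent.} Against policies which know the arrivals, the best ratio lies between $\log U$ and $\log^{10}U$. What is its order? Against online policies, our results do not exclude an efficiently computable constant ratio.
\item \emph{Independence of the network.} For $P(s)=\gamma s^\alpha$, is there a ratio which is polylogarithmic in $\alpha$ alone? This would combine Corollary~\ref{cor:cases} with the main feature of~\cite{Kha26}.
\item \emph{Richer models.} Our counting argument uses the fact that all jobs have the same holding cost, and our timetables need a route which is fixed once it is chosen. What can be achieved for weighted flow time, or with random transitions between servers?
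\end{enumerate}

\end{document}
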